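# Accelerated Proximal Variance Reduction with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated mini-batch Prox-SVRG and its successors minimize a regularized average of $n$ smooth convex functions faster than any deterministic method. To do so, they draw a number of random samples that is polynomial in the condition number $\kappa$. We show that exponentially less randomness suffices under the same assumptions. For $\kappa\le n^{1-\Omega(1)}$ and polynomially bounded dimension, $O(\log n)$ random bits in total give the best gradient complexity known with unlimited randomness. This number of bits is optimal when $\kappa\ge n^{\Omega(1)}$. For arbitrary $\kappa$ and any fixed $\gamma\in(0,1/2]$, polylogarithmically many bits give complexity $\tilde O(n+n^{1/2-\gamma}\kappa^{1/2+\gamma})$, and $\tilde O((1+\kappa/n)^\gamma)$ bits give the near-optimal complexity $\tilde O(n+\sqrt{n\kappa})$.

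## 1 Introduction

We study the composite problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x)=g(x)+h(x),\qquad g=\frac1n\sum_{i=1}^n g_i,\tag{1}$$

which includes ridge regression and regularized logistic regression. A method may evaluate component gradients $\nabla g_i$ and the proximity operator of $h$. We keep the assumptions of Nitanda [1].

**Assumption 1.** *Every $g_i$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The average $g$ is $\mu$-strongly convex.*

**Assumption 3.** *The function $h$ is proper, convex and lower semi-continuous.*

Write $\kappa=L/\mu$, and let $x_*$ be the minimizer and $f_*=f(x_*)$. Given $x_{\rm in}\in\operatorname{dom}h$, a point $x$ is *$\epsilon$-accurate* if $f(x)-f_*\le\epsilon(f(x_{\rm in})-f_*)$. The *overall complexity* of a method is the number of component gradients it uses to find such a point. Put $\ell=2+\log(1/\epsilon)$.

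Accelerated proximal gradient descent (APG) [2] has complexity $O(n\sqrt\kappa\,\ell)$, and Prox-SVRG [3, 4] has complexity $O((n+\kappa)\ell)$. Nitanda's Acc-Prox-SVRG combines the two. With the best mini-batch size, the main theorem of [1] gives

$$O\left(\left(n+\frac{n\kappa}{n+\sqrt\kappa}\right)\ell\right).\tag{2}$$

Accelerated proximal point methods [5, 6] improved this to $\tilde O(n+\sqrt{n\kappa})$, and Katyusha [7] to $O((n+\sqrt{n\kappa})\ell)$. For $n\gg\kappa$, the best known bound is $O(n+n\ell/\log(n/\kappa))$ [8, 9]. Woodworth and Srebro [10] proved that the term $\sqrt{n\kappa}\,\ell$ is necessary for ill-conditioned problems at high accuracy. They also proved that deterministic methods need $\Omega(n\sqrt\kappa\,\ell)$ gradients.

The gradient count therefore leaves little room for improvement, and the whole gain over APG depends on randomness. We improve the theorem of [1] in the amount of randomness it requires.

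The methods of [1, 7] draw a new mini-batch at every iteration. Their analyses use only the mean and variance of a batch, so one can substitute pairwise independent batches [11]. This still takes about $\sqrt\kappa\,\ell\log n$ bits. The closest earlier work is by Jin, Karmarkar, Sidford and Wang [12], who reuse one sample in all subproblems of an accelerated proximal point method. At near-optimal complexity they draw $\tilde O(\min\{n,\kappa\})$ independent indices, together with a noise vector for each subproblem. For $\kappa=n$, say, we know of no earlier method with near-linear complexity and a subpolynomial number of random bits.

We propose Recursive Mini-Batch Prox-SVRG (Rec-Prox-SVRG), which needs only polylogarithmically many bits in that case. It alternates two reductions. One lowers the condition number by a factor $K$, at the price of about $\sqrt K$ subproblems. The other lowers the number of components to about the condition number, using only pairwise independence. All subproblems at the same depth share one short seed.

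Several ingredients are borrowed. Reusing random bits after a randomly shifted rounding is due to Saks and Zhou [13], and reusing the shift appears in [14]. Variance-corrected sampled subproblems appear in [15, 16]. The chain of increasing proximal penalties comes from proxBoost [17], where it serves to boost confidence. Our contributions are the use of that chain to make pairwise independent samples sufficient, the recursion, and the resulting bounds.

## 2 Recursive Mini-Batch Prox-SVRG

We work in exact real arithmetic with a floor operation, and we count every fair random bit that the method reads. We may assume that $n$ is a power of two: add zero components and rescale the others, which at most doubles $n$ and $L$. Fix $\rho\ge16$ and a power of two

$$Q\ge\max\{32,\,n,\,d,\,\rho\kappa\}.\tag{3}$$

**Subproblems and solvers.** For a list $I$ of indices, possibly with repetitions, let $g_I$ be the average of the listed components. Let $N\le n$ be a power of two and let $1\le k\le Q$. A *subproblem of type $(N,k)$* is an $(L/k)$-strongly convex function

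$$F=g_I+\psi,\qquad |I|=N,\qquad \psi(x)=h(x)+\tfrac\nu2\|x\|^2+\langle q,x\rangle+\text{const},\quad\nu\ge0.$$

Its minimizer is $x_F$ and its minimum is $F_*$. The step

$$\mathcal T_F(x)=\operatorname{prox}_{\psi/L}\big(x-\nabla g_I(x)/L\big)$$

costs $N$ gradients and one proximal evaluation of $h$. It satisfies the standard inequality

$$F(\mathcal T_F(x))\le F(z)+\tfrac L2\|z-x\|^2\qquad\text{for all }x,z.\tag{4}$$

A *solver of error $\delta$* for a given type takes an input $(F,x,R)$ and a random seed. For each fixed input with $\|x-x_F\|\le R$, its output must lie within $Q^{-6}R$ of $x_F$ with probability at least $1-\delta$.

For type $(N,1)$, applying $\mathcal T_F$ a total of $1+12\log_2Q$ times is a solver of error zero. Indeed, the first step leaves a gap of at most $LR^2/2$. Each later step halves the gap, by (4) with $z=(x+x_F)/2$.

**Requests.** A *shift* $\theta$ is uniform on the multiples of $Q^{-2}$ in $[0,1)$. For $\tau>0$, define coordinatewise

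$$[x]_{\tau,\theta}=\frac{\tau}{\sqrt d}\left\lfloor\frac{\sqrt d}{\tau}\,x+\theta\right\rfloor,\qquad\text{so that}\quad\|[x]_{\tau,\theta}-x\|\le\tau.$$

Each procedure below has a subordinate solver $\mathcal A$, which it uses only through *requests*

$$\operatorname{Ask}(F,x,\tau,\theta)=\big[\mathcal A(F,x,Q^3\tau)\big]_{\tau,\theta}.$$

All requests run $\mathcal A$ with the **same seed**.

**Mini-batches.** To draw a batch $B$ of size $b<N$ from $I$, identify the positions in $I$ with the field of $N$ elements. Fix distinct field elements $\xi_1,\dots,\xi_b$, draw $a,a'$ uniformly, and take the positions $a+a'\xi_1,\dots,a+a'\xi_b$. These positions are uniform and pairwise independent, and they cost $2\log_2N$ bits in total. If $b=N$, take $B=I$.

---

**Refine**$(F,x,R,S,\theta)$

- For $t=1,\dots,S$, replace $x$ by $\operatorname{Ask}(F,x,RQ^{-t},\theta)$. Return $x$.

**Sample**$(F,x,R)$ reduces type $(N,k)$ to type $(b,\rho k)$, where $\rho k\le Q$.

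- Let $b$ be the smaller of $N$ and the least power of two that is at least $8\rho^3k$.
- Set $m=\lceil28\log_\rho Q\rceil$, $J=1+\lceil\log_\rho k\rceil$, $\lambda_t=\rho^{t-2}L/k$, $R_s=\rho^{-s/4}R$ and $x_0=\mathcal T_F(x)$.
- For $s=0,\dots,m-1$:
  - Set $u_0=x_s$ and compute $\nabla g_I(x_s)$.
  - For $t=1,\dots,J$, draw a new batch $B$ and a new shift $\theta$, and set
  $$\hat G=g_B+\psi+\langle\nabla g_I(x_s)-\nabla g_B(x_s),\cdot\rangle+\tfrac{\lambda_t}2\|\cdot-u_{t-1}\|^2,\qquad u_t=\operatorname{Ask}\big(\hat G,x_s,\tfrac{R_s}{2\rho},\theta\big).$$
  - Set $x_{s+1}=\mathcal T_F(u_J)$.
- Return $x_m$.

**Accelerate**$(F,x,R)$ reduces type $(N,k)$ to type $(N,k')$, where $1\le k'\le k$.

- Set $\lambda=L/k'$, $\alpha=\sqrt{k'/(k+k')}$, $\beta=\frac{1-\alpha}{1+\alpha}$, $m=\lceil28\alpha^{-1}\log Q\rceil$, $R_s=(1-\alpha/2)^{s/2}R$ and $x_0=x_{-1}=\mathcal T_F(x)$.
- For $s=0,\dots,m-1$, set $y_s=x_s+\beta(x_s-x_{s-1})$ and $G_s=F+\frac\lambda2\|\cdot-y_s\|^2$, and use one of two rules:
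  - *Fresh version:* draw a new shift $\theta$ and set $x_{s+1}=\mathcal T_{G_s}\big(\operatorname{Ask}(G_s,x_s,\alpha R_s/4,\theta)\big)$.
  - *Single version:* with one shift $\theta$ for all $s$, set $x_{s+1}=\operatorname{Refine}(G_s,x_0,R,S_{s+1},\theta)$, where $S_s=7+4(m-s)$.
- Return $x_m$.

---

Figure 1: The procedures of Rec-Prox-SVRG.

**The full method.** Choose $\kappa=k_0\ge k_1\ge\dots\ge k_D=1$ with $D\ge1$. Put $n_0=n$ and compose the reductions

$$(n_j,k_j)\xrightarrow{\ \text{Sample}\ }(n_{j+1},\rho k_j)\xrightarrow{\ \text{Accelerate}\ }(n_{j+1},k_{j+1}),\qquad j=0,\dots,D-1.$$

The last type has the deterministic solver above. Note that

$$n_{j+1}\le\min\{n,\,16\rho^3k_j\}.\tag{5}$$

Each of the $2D$ procedures owns a separate segment of the seed, and it rereads that segment from the beginning whenever it is called. The composition is a solver for type $(n,\kappa)$. Using this solver and one further shift $\theta$, the method outputs

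$$\hat x=\mathcal T_f\big(\operatorname{Refine}(f,x_{\rm in},R,S,\theta)\big),\qquad R=\kappa\|x_{\rm in}-\mathcal T_f(x_{\rm in})\|,\quad S=1+\left\lceil\frac{\log(1/\epsilon)}{\log Q}\right\rceil.\tag{6}$$

If $R=0$, it returns $x_{\rm in}$, which is then optimal. All loop lengths are fixed in advance, so our cost bounds hold for every seed.

## 3 Analysis

Later requests depend on earlier answers, and hence on the seed that is about to be reused. The main lemma shows that this dependence does little harm.

**Lemma 1.** *Suppose the subordinate solver has error $\delta'$. Then Sample and both versions of Accelerate are solvers of error at most $M(\delta'+3/Q)$, where $M$ is the number of requests they make.*

To prove it, we compare a procedure with an *ideal run*. Fix the input. In the ideal run, each request $\operatorname{Ask}(F,x,\tau,\theta)$ returns $[z]_{\tau,\theta}$ for a *target* $z$ chosen in the analysis. A target may depend on the procedure's own bits, but not on the seed of $\mathcal A$. We also require $(z,\tau)$ to be independent of the shift used in that request. The request is *valid* if

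$$\|x-x_F\|\le Q^3\tau\qquad\text{and}\qquad\|z-x_F\|\le Q^{-3}\tau.$$

We need three more lemmas, which are proved in the Supplementary Materials.

**Lemma 2.** *Suppose a procedure makes $M$ requests to a solver of error $\delta'$, and each request of its ideal run is invalid with probability at most $1/Q$. Then the actual and ideal runs coincide with probability at least $1-M(\delta'+2/Q)$.*

**Lemma 3.** *Let $\|x-x_F\|\le R$. In the ideal run of Sample with targets $x_{\hat G}$,*

$$\mathbb E[F(x_s)-F_*]\le\tfrac L2R_s^2,$$

*and every request in round $s$ satisfies $\mathbb E\|x_s-x_{\hat G}\|^2\le7kR_s^2$.*

**Lemma 4.** *Let $\|x-x_F\|\le R$. In Accelerate, replace the update by any rule for which $G_s(x_{s+1})\le\min G_s+\alpha^2LR_s^2/32$. Then both $x_s$ and $x_{G_s}$ lie within $\sqrt{2k}\,R_s$ of $x_F$, and $\|x_m-x_F\|\le Q^{-6}R/2$.*

We also use the following fact about Refine. Give all its requests a common deterministic target $z$ such that

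$$\|x-z\|\le QR,\qquad\|z-x_F\|\le RQ^{-S-3}.\tag{7}$$

In the ideal run, each request then starts within $Q^2\tau$ of $z$. So every request is valid, and the result lies within $RQ^{-S}$ of $z$.

*Proof of Lemma 1.* Consider Sample first. By Lemma 3 and Markov's inequality, an ideal request is invalid with probability at most $28k\rho^2Q^{-6}\le1/Q$. Moreover,

$$\mathbb E\|x_m-x_F\|^2\le kR_m^2\le Q^{-13}R^2.$$

The ideal output therefore misses the required accuracy with probability at most $1/Q$. Lemma 2 gives the claim.

For the fresh version of Accelerate, use the targets $x_{G_s}$ and write $\tau=\alpha R_s/4$. By (4), the ideal run satisfies $G_s(x_{s+1})\le\min G_s+L\tau^2/2$, so Lemma 4 applies and the ideal output is accurate. Since $\alpha\ge1/\sqrt{2k}$,

$$\|x_s-x_{G_s}\|\le\sqrt{8k}\,R_s\le16k\tau\le Q^3\tau.$$

All ideal requests are valid, and Lemma 2 applies.

For the single version, let $z_{-1}=z_0=x_0,z_1,\dots,z_m$ be the trajectory in which every proximal subproblem is minimized exactly. This trajectory is deterministic and obeys Lemma 4. Give the target $z_{s+1}$ to all requests of round $s$. We claim that in the ideal run

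$$\|x_s-z_s\|\le RQ^{-S_s}.$$

This holds for $s=-1,0$. If it holds up to $s$, then $y_s$ is within $3RQ^{-S_s}$ of its exact counterpart. Proximity operators are nonexpansive, so

$$\|x_{G_s}-z_{s+1}\|\le3RQ^{-S_s}\le RQ^{-S_{s+1}-3}.$$

Also $\|x_0-z_{s+1}\|\le\sqrt{8k}\,R\le QR$. Thus (7) holds, the requests of round $s$ are valid, and the claim follows for $s+1$. Finally,

$$\|x_m-x_F\|\le RQ^{-7}+RQ^{-6}/2\le RQ^{-6}.$$

Lemma 2 completes the proof. $\square$

We can now state the main result. The notation $O_\gamma$ hides a constant that depends only on $\gamma$. All other constants in the theorem are absolute.

**Theorem 1.** *Suppose Assumptions 1, 2 and 3 hold. Let $\epsilon,\delta\in(0,1)$, $\gamma\in(0,1/2]$ and*

$$\Lambda=\log(16nd\kappa\ell/\delta).$$

*The parameters of Rec-Prox-SVRG can be chosen so that $\hat x$ is $\epsilon$-accurate with probability at least $1-\delta$, within any one of the following budgets.*

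*(a) $O_\gamma(\Lambda)$ random bits and overall complexity*
$$O_\gamma\big((n+e^{\gamma\Lambda}\kappa)(1+\ell/\Lambda)\big).$$

*(b) $\Lambda^{O(1/\gamma)}$ random bits and overall complexity*
$$\Lambda^{O(1/\gamma)}\big(n+n^{1/2-\gamma}\kappa^{1/2+\gamma}\big)\ell.$$

*(c) $\Lambda^{O(1)}(1+\kappa/n)^\gamma$ random bits and overall complexity*
$$\Lambda^{O(1/\gamma)}\big(n+\sqrt{n\kappa}\big)\ell.$$

The seed length depends on the accuracy only through $\log\log(1/\epsilon)$. For large samples, part (a) loses nothing in gradient complexity.

**Corollary 1.** *Fix $\eta\in(0,1)$. Let $n\ge2$ and $\kappa\le n^{1-\eta}$, and let $d$, $\ell$ and $1/\delta$ be at most $n^{1/\eta}$. Then $O_\eta(\log n)$ random bits suffice for overall complexity*

$$O_\eta\left(n+\frac{n\log(1/\epsilon)}{\log n}\right).\tag{8}$$

To see this, note that $\Lambda=\Theta_\eta(\log n)$, and choose $\gamma$ in (a) so that $e^{\gamma\Lambda}=O(n^\eta)$. The bound (8) matches [8, 9], and it improves on (2) by a factor of up to $\log n$. Section 4 shows that the seed length is optimal when $\kappa\ge n^{\Omega(1)}$.

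Table 1: Overall complexity and randomness, with constants omitted. Entries marked † already include the saving from pairwise independent batches.

| Method | Overall complexity | Random bits |
|---|---|---|
| APG [2] | $n\sqrt\kappa\,\ell$ | $0$ |
| Acc-Prox-SVRG [1] | $\big(n+\frac{n\kappa}{n+\sqrt\kappa}\big)\ell$ | $\sqrt\kappa\,\ell\log n$ † |
| Katyusha [7] | $(n+\sqrt{n\kappa})\ell$ | $\sqrt\kappa\,\ell\log n$ † |
| Sample reuse [12] | $\tilde O(n+\sqrt{n\kappa})$ | $\tilde O(\min\{n,\kappa\})$, plus noise vectors |
| **Corollary 1** ($\kappa\le n^{1-\eta}$) | $n+n\ell/\log n$ | $\log n$ |
| **Theorem 1(b)** | $\tilde O(n+n^{1/2-\gamma}\kappa^{1/2+\gamma})$ | polylogarithmic |
| **Theorem 1(c)** | $\tilde O(n+\sqrt{n\kappa})$ | $\tilde O((1+\kappa/n)^\gamma)$ |

For $\kappa\le n\Lambda^{O(1)}$, both the seed length and the overhead relative to Katyusha are polylogarithmic. For larger $\kappa$, take $\gamma=\min\{1/2,\sqrt{\log\Lambda/\log(2+\kappa/n)}\}$ in (b). Both quantities are then at most

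$$\Lambda^{O(1)}\exp\Big(O\big(\sqrt{\log\Lambda\,\log(2+\kappa/n)}\big)\Big).$$

If function values are available, one also gets a guarantee in expectation, as in [1]. Take $\delta=\epsilon$ and return the better of $\hat x$ and $x_{\rm in}$. The expected relative gap is then at most $2\epsilon$.

*Proof of Theorem 1.* Put $Z=e^\Lambda\ge32$. Let $Q$ be the least power of two that is at least $Z^c$, where $c\ge3$ is fixed at the end. We will always have $\rho\le Z$, so (3) holds.

*Accuracy.* The map $\mathcal T_f$ is a $(1-1/\kappa)$-contraction with fixed point $x_*$, so $\|x_{\rm in}-x_*\|\le R$. The descent inequality $f(\mathcal T_f(x))\le f(x)-\frac L2\|x-\mathcal T_f(x)\|^2$ gives $LR^2/2\le\kappa^2(f(x_{\rm in})-f_*)$. Give the target $x_*$ to the requests in (6). Then (7) holds, and by (4) the ideal output satisfies

$$f(\hat x)-f_*\le\tfrac L2R^2Q^{-2S}\le\epsilon\,(f(x_{\rm in})-f_*).$$

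Apply Lemma 2 to (6), and then apply Lemma 1 recursively. The failure probability is at most $3M_{\rm tot}/Q$, where $M_{\rm tot}$ counts the requests made at all depths during one run.

*Cost.* Put $w=\log_\rho Q$ and $a_j=\sqrt{\rho k_j/k_{j+1}}\,\log Q$. At level $j$, one call of Sample makes $O(w^2)$ requests and itself evaluates $O(wn_j+w^2n_{j+1})$ gradients. One call of Accelerate itself evaluates $O(a_jn_{j+1})$ gradients. It makes $O(a_j)$ requests in the fresh version and $O(a_j^2)$ in the single version.

For a large absolute constant $C$, define

$$P_j=Cw^2a_j\ \ \text{(fresh)},\qquad P_j=Cw^2a_j^2\ \ \text{(single)},\qquad\Pi_j=P_0\cdots P_{j-1}.$$

The overall complexity is then

$$O\Big(S\Big(wn+\log Q\sum_{j=1}^D\Pi_jn_j\Big)\Big),\tag{9}$$

where $S\le\ell$ and $S=O(1+\ell/\Lambda)$. We also have $M_{\rm tot}\le(2D+1)S\,\Pi_D$. Level $j$ owns $O((w^2+a_j)\log Q)$ bits in the fresh version and $O(w^2\log Q)$ bits in the single version. In the three cases below, we treat $c$ as a constant.

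*(a)* Use the single version with

$$D=\lceil4/\gamma\rceil,\qquad\rho=\max\{16,Z^{1/D^2}\},\qquad k_j=\kappa^{1-j/D}.$$

Then $w=O_\gamma(1)$, so the seed has $O_\gamma(\Lambda)$ bits. Moreover $P_j=O_\gamma(\Lambda^2\rho\kappa^{1/D})$. By (5),

$$\Pi_jn_j\log Q=O_\gamma\big(\Lambda^{2D+1}\rho^{D+3}\kappa^{1+1/D}\big)=O_\gamma(Z^{4/D}\kappa).$$

Here we used $\Lambda^{2D+1}=O_\gamma(Z^{1/D})$, $\rho^{D+3}=O_\gamma(Z^{2/D})$ and $\kappa\le Z$. Substituting in (9) proves the bound.

*(b)* Use the fresh version with $\rho=16$. Then $P_j\le H\sqrt{k_j/k_{j+1}}$, where $H=4C\log^3Q=\Lambda^{O(1)}$. Put $K=H^{1/\gamma}$, and let $D$ be the least positive integer with $K^D\ge\kappa$. Set $k_j=\kappa K^{-j}$ for $j<D$.

Since $D=O(\Lambda)$, the seed has $\Lambda^{O(1)}\sqrt K$ bits. We have $\Pi_j\le K^{j(1/2+\gamma)}$, and (5) gives

$$n_j\le\min\{n,\,2^{16}\kappa K^{1-j}\}\le n^{1/2-\gamma}\big(2^{16}\kappa K^{1-j}\big)^{1/2+\gamma}.$$

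Hence $\Pi_jn_j\le2^{16}K\,n^{1/2-\gamma}\kappa^{1/2+\gamma}$, and (9) proves the bound. We also record that $\Pi_D\le H^D\sqrt\kappa\le H\kappa$.

*(c)* If $\kappa\le n$, use (b) with $\gamma=1/2$. Otherwise, use the fresh version with $\rho=16$, and put $K'=\max\{H^2,(\kappa/n)^\gamma\}$. Set $k_{j+1}=\max\{n,k_j/K'\}$ until the value $n$ is reached.

This takes $D'\le\lceil1/\gamma\rceil$ levels, and $H^{D'-1}\le\sqrt{\kappa/n}$. These levels own $\Lambda^{O(1)}\sqrt{K'}$ bits in total, and $\Pi_j\le H^{D'}\sqrt{\kappa/n}$ for $j\le D'$. Solve the remaining type $(n,n)$ by the schedule of (b) with $\gamma=1/2$. That solver uses $\Lambda^{O(1)}$ bits and $\Lambda^{O(1)}n$ gradients per call, which proves the bound. In this case $\Pi_D\le H^2\kappa$.

*Choice of $c$.* Since $\log Q\le2c\Lambda$, the estimates above give $3M_{\rm tot}/\delta\le(cZ)^{C'}$. The exponent $C'$ does not depend on $c$. It is absolute in (b) and (c), and it depends only on $\gamma$ in (a). As $Z\ge32$, a sufficiently large $c$ depending only on $C'$ gives $(cZ)^{C'}\le Z^c\le Q$. The failure probability is then at most $\delta$. $\square$

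## 4 Lower Bounds

In this section $h=0$ and $x_{\rm in}=0$. A method is *oblivious* if its seed determines the sequence of component indices that it queries. It is *zero-respecting* if each query point, and the output, vanishes in every coordinate in which all previously returned gradients vanish. Rec-Prox-SVRG has both properties, because its rounding maps zero to zero. So do Prox-SVRG, Acc-Prox-SVRG and Katyusha.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n$ be even, $\kappa\ge C$ and $\epsilon\le\kappa^{-4}$. Suppose a method uses at most $r$ random bits and $T$ component evaluations, and finds an $\epsilon$-accurate point with positive probability on every instance in dimension $d$.*

*(a) If $d\ge Cn\sqrt\kappa\log(1/\epsilon)$, then $2^r(T+n)=\Omega(n\sqrt\kappa\log(1/\epsilon))$.*

*(b) If the method is oblivious and zero-respecting, and*
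$$2^r\le\min\left\{\epsilon^{-1/4},\ \frac d{\sqrt\kappa\log(1/\epsilon)}\right\},$$
*then $T=\Omega(n\sqrt\kappa\log(1/\epsilon))$.*

By (a), complexity $O(n\log(1/\epsilon))$ requires $\frac12\log_2\kappa-O(1)$ bits. Together with Corollary 1, this determines the necessary seed length as $\Theta(\log n)$ when $n^{\Omega(1)}\le\kappa\le n^{1-\Omega(1)}$, in the ranges of $d$ and $\epsilon$ covered by both results. By (b), in that class of methods a seed that is much shorter than $\log(1/\epsilon)$ must grow with $\log d$ to give any gain over APG.

*Proof.* (a) We use the following result of [10]. In this range of parameters, every deterministic method that queries component values and gradients needs $\Omega(n\sqrt\kappa\log(1/\epsilon))$ queries on some instance. Run the given method on all $2^r$ seeds, evaluate $f$ at each output, and return the best. This is a deterministic method with at most $2^r(T+n)$ queries.

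(b) We use one quadratic chain, as in [10], for each seed. Put $\omega=(\kappa-1)/8$ and $N=\lfloor\frac18\sqrt\omega\log(1/\epsilon)\rfloor$. For each seed $a$, divide its index sequence into phases of $n/2$ queries. Let $A_{a,j}$ be a set of $n/2$ indices that are not queried in phase $j$. Give seed $a$ a block $x^a\in\mathbb R^N$, and define

$$g_i(x)=\sum_a\Big[\frac\mu2\|x^a-e_1\|^2+\frac{L-\mu}8\sum_{j<N:\ i\in A_{a,j}}(x^a_j-x^a_{j+1})^2\Big].$$

Add $\frac\mu2\|\cdot\|^2$ on any unused coordinates. Each $g_i$ is $L$-smooth and $\mu$-strongly convex, and $f(0)-f_*\le2^r\mu/2$.

Run the method with seed $a$. The components queried in phase $j$ do not couple $x^a_j$ to $x^a_{j+1}$. By induction, all gradients returned through phase $j$ vanish beyond coordinate $j$ of block $a$. So if $T\le(N-1)n/2$, the output has $x^a_N=0$.

On each block, $f$ equals $\frac\mu2\big(\|x-e_1\|^2+\omega\sum_{j<N}(x_j-x_{j+1})^2\big)$. The optimality equations show that its minimizer $t$ satisfies

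$$\sum_jt_j=1,\qquad t_j\propto\cosh\big(\zeta(N+\tfrac12-j)\big),\qquad2\omega(\cosh\zeta-1)=1.$$

Here $0<\zeta\le\omega^{-1/2}$ and $N\le\sqrt\omega\,\epsilon^{-1/8}$. Therefore

$$t_N^2\ge e^{-2\zeta N}/N^2\ge\epsilon^{1/2}/\omega>\epsilon^{3/4}\ge2^r\epsilon.$$

The gap at the output is at least $\mu t_N^2/2$, so every seed fails. Hence $T>(N-1)n/2$. $\square$

## 5 Conclusion

The independent mini-batches in the theorem of [1] can be replaced by a recursive scheme driven by a very short seed, with no additional assumption on the objective. For $n^{\Omega(1)}\le\kappa\le n^{1-\Omega(1)}$ and polynomial dimension, $\Theta(\log n)$ bits are necessary and sufficient for the best known complexity. For arbitrary $\kappa$, a polylogarithmic seed brings the exponent of $\kappa$ arbitrarily close to the optimal value $1/2$.

We have not shown that a polylogarithmic seed and a polylogarithmic overhead can be achieved together when $\kappa/n$ is polynomially large. Our constants and logarithmic factors are also large, and we make no claim of practical speed.

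# Supplementary Materials

## 1 Proof of Lemma 2

Call $\theta$ *safe* for $(z,\tau)$ if $[\cdot]_{\tau,\theta}$ is constant on the ball of radius $2Q^{-3}\tau$ around $z$. After scaling by $\sqrt d/\tau$, each coordinate of this ball ranges over an interval of length $4\sqrt d\,Q^{-3}<Q^{-2}$. That interval contains at most one multiple of $Q^{-2}$, so it meets $\mathbb Z-\theta$ for at most one shift $\theta$. Thus at most $d$ of the $Q^2$ shifts are unsafe.

For each request of the ideal run, consider three events.

1. The request is invalid. This has probability at most $1/Q$ by assumption.
2. Its shift is unsafe. This has probability at most $d/Q^2\le1/Q$, because $(z,\tau)$ is independent of the shift.
3. The request is valid, but $\mathcal A(F,x,Q^3\tau)$ is farther than $Q^{-3}\tau$ from $x_F$. This has probability at most $\delta'$, because the entire ideal run is independent of the seed of $\mathcal A$.

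Suppose none of these events occurs for any request. If the two runs agree before a request, then they give the same input to $\mathcal A$. Its output lies within $2Q^{-3}\tau$ of $z$, so it rounds to $[z]_{\tau,\theta}$. By induction the runs agree throughout, and a union bound finishes the proof. $\square$

## 2 Proof of Lemma 3

Put $\sigma=L/k$. We use the following inequality from [4], which is also proved in the supplement of [1]:

$$\frac1N\sum_{i\in I}\|\nabla g_i(x)-\nabla g_i(x_F)\|^2\le2L\,(F(x)-F_*).\tag{10}$$

The bound on the gap holds for $s=0$ by (4). Assume it for $s$, and write $E=F(x_s)-F_*$ and $\tau=R_s/(2\rho)$. Define

$$p_0=x_F,\qquad p_t=\arg\min\Big\{F+\frac{\lambda_t}2\|\cdot-u_{t-1}\|^2\Big\},\qquad\Sigma=\sum_{t=0}^J\frac{\lambda_{t+1}}2\|u_t-p_t\|^2.$$

Comparing $p_t$ with $p_{t-1}$ gives $F(p_t)\le F(p_{t-1})+\frac{\lambda_t}2\|u_{t-1}-p_{t-1}\|^2$. Since $\lambda_{J+1}\ge L$, inequality (4) gives $F(x_{s+1})\le F(p_J)+\frac{\lambda_{J+1}}2\|u_J-p_J\|^2$. Summing these inequalities, we obtain

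$$F(p_t)-F_*\le\Sigma\quad(t\le J),\qquad F(x_{s+1})-F_*\le\Sigma.\tag{11}$$

Let $\hat p_t$ be the minimizer of the sampled function $\hat G$ in step $t$. By the optimality of $p_t$, the vector

$$v=\nabla g_B(p_t)-\nabla g_B(x_s)-\big(\nabla g_I(p_t)-\nabla g_I(x_s)\big)$$

is a subgradient of $\hat G$ at $p_t$. As $\hat G$ is $\lambda_t$-strongly convex, $\|\hat p_t-p_t\|\le\|v\|/\lambda_t$.

If $b=N$, then $v=0$. Otherwise $b\ge8\rho^3k$. In the ideal run, $p_t$ and $x_s$ are determined before $B$ is drawn. Conditionally on the earlier draws, $v$ is therefore an average of $b$ centered, pairwise independent vectors. By (10) and (11),

$$\mathbb E\|v\|^2\le\frac1b\,\mathbb E\,\frac1N\sum_{i\in I}\|\nabla g_i(p_t)-\nabla g_i(x_s)\|^2\le\frac{4L}b\,\mathbb E[E+\Sigma].$$

In both cases,

$$\mathbb E\|\hat p_t-p_t\|^2\le\frac{\sigma}{2\rho^3\lambda_t^2}\,\mathbb E[E+\Sigma].\tag{12}$$

The term $t=0$ of $\Sigma$ is at most $E/\rho$, since $\lambda_1=\sigma/\rho$. For $t\ge1$ we have $\|u_t-\hat p_t\|\le\tau$, so term $t$ is at most $\rho\lambda_t(\|\hat p_t-p_t\|^2+\tau^2)$. Moreover, $\sum_{t=1}^J\lambda_t^{-1}\le2\rho/\sigma$ and $\sum_{t=1}^J\lambda_t\le2L$. Hence

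$$\mathbb E\Sigma\le\frac1\rho\Big(2\,\mathbb EE+\mathbb E\Sigma+\frac L2R_s^2\Big).$$

All expectations are finite, because there are finitely many seeds. Rearranging and using $\rho\ge16$, we get

$$\mathbb E\Sigma\le\frac3{\rho-1}\cdot\frac L2R_s^2\le\rho^{-1/2}\,\frac L2R_s^2=\frac L2R_{s+1}^2.$$

By (11), this completes the induction.

Finally, split $x_s-\hat p_t$ at the points $x_F$ and $p_t$. Strong convexity, (11) and (12) give

$$\mathbb E\|x_s-\hat p_t\|^2\le3\Big(\frac2\sigma+\frac1{2\rho\sigma}\Big)\mathbb E[E+\Sigma]\le7kR_s^2.\qquad\square$$

## 3 Proof of Lemma 4

This is an inexact accelerated proximal point estimate of the kind used in [5, 6]. Put $\sigma=L/k$, so that $\sigma=\alpha^2(\lambda+\sigma)$ and $\lambda=(1-\alpha^2)(\lambda+\sigma)$. Define

$$e_s=x_s-x_F,\qquad v_s=e_s-(1-\alpha)e_{s-1},\qquad\Psi_s=F(x_s)-F_*+\frac{\lambda+\sigma}2\|v_s\|^2.$$

We show that $\Psi_s\le LR_s^2$. Since $v_0=\alpha e_0$, strong convexity and (4) give $\Psi_0\le2(F(x_0)-F_*)\le LR^2$.

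Let $p=x_{G_s}$ and $a=(1-\alpha)x_s+\alpha x_F$. Then $v_{s+1}=x_{s+1}-a$, and

$$y_s-a=\frac1{1+\alpha}\,v_s+\frac\alpha{1+\alpha}\,(\alpha e_s).$$

Convexity of the squared norm and strong convexity of $F$ give, respectively,

$$\frac\lambda2\|y_s-a\|^2\le\frac{1-\alpha}2\Big((\lambda+\sigma)\|v_s\|^2+\alpha\sigma\|e_s\|^2\Big),$$

$$F(a)\le(1-\alpha)F(x_s)+\alpha F_*-\frac{\alpha(1-\alpha)\sigma}2\|e_s\|^2.$$

Add these inequalities and use the $(\lambda+\sigma)$-strong convexity of $G_s$:

$$G_s(p)-F_*+\frac{\lambda+\sigma}2\|p-a\|^2\le G_s(a)-F_*\le(1-\alpha)\Psi_s.\tag{13}$$

Let $\varepsilon_s=\alpha^2LR_s^2/32$. The hypothesis implies $F(x_{s+1})\le G_s(p)+\varepsilon_s$ and $\frac{\lambda+\sigma}2\|x_{s+1}-p\|^2\le\varepsilon_s$. We also have

$$\|v_{s+1}\|^2\le\Big(1+\frac\alpha4\Big)\|p-a\|^2+\Big(1+\frac4\alpha\Big)\|x_{s+1}-p\|^2.$$

Since $G_s(p)\ge F_*$, inequality (13) yields

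$$\Psi_{s+1}\le\Big(1-\frac{3\alpha}4\Big)\Psi_s+\frac6\alpha\,\varepsilon_s\le\Big(1-\frac\alpha2\Big)LR_s^2=LR_{s+1}^2.$$

This proves $\Psi_s\le LR_s^2$ for all $s$. By (13), we also have $F(p)-F_*\le LR_s^2$. Strong convexity places both $x_s$ and $p$ within $\sqrt{2k}\,R_s$ of $x_F$. Finally, the choice of $m$ gives $2kR_m^2\le2kQ^{-14}R^2\le Q^{-12}R^2/4$. $\square$
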